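# The Limit Law of the Likelihood Ratio for Perceptrons with Redundant Pairs of Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a three-layer tanh network with unrestricted weights and at least two redundant hidden units, the log likelihood ratio is known to have order $\log n$. This paper determines its limit distribution for scalar input, Gaussian noise, any true network, and any even number $2r$ of redundant units. Twice the log likelihood ratio, minus $r(2\log n+3\log\log n)$, converges in law to an explicit functional of a Poisson process and a white noise. As a consequence, the likelihood ratio test has power against alternatives of size $n^{-1/2}$, although its statistic diverges.

**Keywords:** Neural network, Likelihood ratio, Unidentifiability, Locally conic model, Extreme values

## 1 Introduction

A perceptron with $H$ hidden units is unidentifiable at any function that needs only $K<H$ of them, and the chi-square theory does not apply there. For example, two redundant units can form the bump

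$$b\{\tanh(a_1(x-t_1))-\tanh(a_2(x-t_2))\}.\tag{1}$$

At $b=0$ the four inner parameters are free. The fit can therefore move the bump to wherever a few neighbouring observations have large errors.

Using locally conic models ([8]), Fukumizu ([9], [10]) showed that the maximal log likelihood ratio $\sup L_n$ diverges. For $K\le H-2$, extending Hagiwara et al. ([12]), he showed that it exceeds $\delta\log n$ with probability bounded away from zero, for some $\delta>0$. For Gaussian noise he also showed that it is $O_p(\log n)$. Under restrictions on the weights, Hagiwara and Fukumizu ([11]) obtained smaller orders, and Rynkiewicz ([16]) obtained a limit law on compact parameter sets. Limit laws of divergent likelihood ratios are known for normal mixtures ([13]) and rectangular signals ([17]). We know of none for the perceptron with unrestricted weights.

This paper derives such a law for Gaussian noise and $H=K+2r$ (Theorem 2). In particular,

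$$\sup L_n=r\log n+\tfrac{3r}{2}\log\log n+O_p(1),$$

and the limit distribution of the last term is identified. We first compute the tail of the likelihood ratio of one bump. We then show that every nearly optimal network consists of $r$ bumps, $r$ small steps, and a regular perturbation of the true function.

## 2 Redundant Units and Bump Functions

For $z=(a,t)$ with $a>0$, let $s_z(x)=\tanh(a(x-t))$ be the unit with *slope* $a$ and *centre* $t$. The networks with $N$ hidden units form the class $\mathcal F_N=\{d+\sum_{j\le N}b_js_{z_j}\}$. We write $\operatorname{cov}(S,\delta)$ for a covering number in the $\ell^2$ distance, and put

$$\Psi(u)=(2\pi)^{-5/2}u^3e^{-u^2/2}.$$

The positive constants $c,C$ may change from line to line. The following known results are used.

**(A)** A nonzero function $\sum p_j(x)e^{\lambda_jx}$, with real polynomials and real exponents, has fewer than $\sum(1+\deg p_j)$ real zeros. A combination $P$ of at most $N$ real exponentials satisfies $\max_{|x|\le1/2}(|P|+|P'|)\le C_N\|P\|_{L^2[-1,1]}$ ([5], [6]).

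**(B)** A subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals ([20]). If $T\subset\mathbb R^p\times\mathbb R^{p'}$ is closed and definable, any $m$ of its fibres generate at most $C_Tm^p$ Boolean atoms in $\mathbb R^p$ ([3], Theorem 2.1). Hence $\mathcal F_N$ is a VC-subgraph class. So there is $p_0=p_0(N)\ge1$ such that the vectors $(g(x_i))_{i\le n}$, $g\in\mathcal F_N$, whose moduli are bounded coordinatewise by a vector $F$, have covering number at most $C(\|F\|/\delta)^{p_0}$ for $\delta\le\|F\|$ ([19], Theorem 2.6.7).

**(C)** Suppose a centred Gaussian process of variance one has covering numbers at most $D\delta^{-p}$ for $\delta<\delta_0\le1$, where $D\ge2$. Then its supremum exceeds $u\ge(1+\sqrt p)/\delta_0$ with probability at most $C_pDu^{p-1}e^{-u^2/2}$ ([18], Theorem 2.4).

**(D)** Let $v$ be a smooth injective immersion of an open subset of $\mathbb R^4$ into the unit sphere of $\ell^2$. Let $Z$ be the centred Gaussian field with covariance $\langle v_\theta,v_{\theta'}\rangle$. For compact Jordan measurable $S$, as $u\to\infty$,

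$$\frac{\mathrm P(\sup_SZ>u)}{\Psi(u)}\to\operatorname{vol}(S):=\int_S\det(\langle\partial_iv,\partial_jv\rangle)^{1/2}d\theta$$

([7], Theorem 2.1 with $\alpha=2$; see also [15]).

The first two lemmas are close variants of results of Bioli et al. ([4]). We include short proofs of the forms we need.

**Lemma 1.** *A nontrivial finite linear combination of $s_z$ and its $z$-derivatives, taken at distinct points $z_j$, does not agree with an entire function on any interval.*

*Proof.* In the coordinates $(a,-at)$ the combination reads $\sum_{j,k}p_{jk}(x)\tanh^{(k)}(a_j(x-t_j))$, with polynomials not all zero. Among the $j$ that occur, take one with the largest slope. Its pole $t_j+i\pi m/(2a_j)$, with $m$ an odd prime, is shared by another unit $j'$ only if $t_{j'}=t_j$ and $ma_{j'}/a_j$ is an integer. Then $a_{j'}<a_j$, so this happens for at most one prime. For large primes the pole is therefore neither shared nor a zero of the highest nonzero $p_{jk}$, and it survives in the sum. □

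**Lemma 2.** *Let $\varphi_0=d^0+\sum_{k\le K}b_k^0s_{z_k^0}$, with $b_k^0\ne0$ and distinct $z_k^0$. If $f_m\in\mathcal F_H$ converges to $\varphi_0$ uniformly on an interval, then along a subsequence each $z^0_k$ is a limit of unit parameters of $f_m$.*

*Proof.* We may assume that $a_j$, $t_j$ and $a_jt_j$ converge in $[-\infty,\infty]$. Call a unit regular if $z_j$ converges in $(0,\infty)\times\mathbb R$. Shrink the interval to a compact interval $I$ avoiding the limits of the centres. For every other unit, $a_j(x-t_j)$ then tends uniformly on $I$ to a constant in $[-\infty,\infty]$.

Write $f_m-\varphi_0=\int s_z\,d\nu_m(z)+h_m$. The signed measure $\nu_m$ has at most $N=H+K$ atoms, given by the regular and the true units. Let $M_m$ be the largest modulus of its moments of degree less than $N$. Kergin interpolation ([14]) matches a smooth $\phi$ at these atoms by a polynomial of degree less than $N$ with coefficients $O(\|\phi\|_{C^N})$. Hence $|\int\phi\,d\nu_m|\le CM_m\|\phi\|_{C^N}$.

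Suppose some $z_k^0$ is not a limit. A test function supported near it shows that $M_m\ge c$. Along a subsequence, $\nu_m/M_m$ tends to a nonzero distribution with finite support. Thus $h_m/M_m$ tends uniformly on $I$ to a combination $h$ of the kind in Lemma 1.

Now multiply $h_m/M_m$ by $\prod(1+e^{\pm2a_j(x-t_j)})$, taken over the nonregular units, with signs chosen so that the product tends to a positive constant. The result is a combination of at most $2^N$ exponentials. It solves a linear differential equation of order at most $2^N$ whose constant coefficients form a unit vector. Passing to a subsequential limit in the sense of distributions, $h$ solves such an equation too. So $h$ is entire, a contradiction. □

A unit is called *steep* in $J=[x-\rho,x+\rho]$ if $t\in J$ and $a\rho\ge1$. The next lemma shows that a narrow peak requires two steep units, however large the weights are.

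**Lemma 3.** *There is $c=c(N)>0$ such that, if $g\in\mathcal F_N$ has at most one steep unit in $J=[x-\rho,x+\rho]$, then $|g|\ge c|g(x)|$ on a subinterval of $J$ of length $c\rho$.*

*Proof.* Rescale to $J=[-1,1]$, with $L^2$ norm $\|\cdot\|_2$. Suppose first that every unit has $t\notin J$ or $a\le a_0$. Put $e_j=e^{\pm2a_j(x-t_j)}$, with the sign making $e_j(0)\le1$, and let $E=\prod(1+e_j)$. Then $1\le E\le C$ on $J$, and $|E'|\le C$ on $[-\frac12,\frac12]$. Applying (A) to $gE$ gives

$$\max_{|x|\le1/2}(|g|+|g'|)\le C(N,a_0)\|g\|_2.\tag{2}$$

Next let $g=bs_{(a,t)}+h$, where $h$ has no steep unit. We claim that $|g(0)|\le C\|g\|_2$. Put $C_1=C(N,1)$ and $\eta=\min(1/8,1/(16C_1))$. If $|t|>1/4$, use eq.(2) rescaled to $[-\frac14,\frac14]$. If $a\le1/\eta$, use it with $a_0=1/\eta$. Otherwise the unit increases by more than one between $t-y$ and $t+y$ for $y\in[\eta,2\eta]$, so eq.(2) for $h$ gives

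$$|b|\le|g(t+y)|+|g(t-y)|+4\eta C_1(\|g\|_2+2|b|).$$

Averaging over $y$ yields $|b|\le C\|g\|_2$, and the claim follows from eq.(2) for $h$. After rescaling, the claim holds on every subinterval of $J$.

Finally, let $g(0)\ne0$. By (A), the set $U=\{y\in J:|g(y)|\ge c|g(0)|\}$ has a bounded number of components. Suppose that all are shorter than $c$. For small $c$, both $[-1,0]$ and $[0,1]$ contain an interval disjoint from $U$, of a length $\rho'$ depending only on $N$. Let $y_*$ maximize $|g|$ between these two intervals. On $[y_*-\rho',y_*+\rho']$ we have $|g|\le|g(y_*)|$, and outside $U$ we have $|g|\le c|g(y_*)|$. The claim gives $1\le C(c+c^2)$, which is false for small $c$. □

The bumps of eq.(1) are indexed by $\Theta=\{\theta=(z_1,z_2):z_1\ne z_2\}$. Define the bump and its *size* by

$$B_\theta=s_{z_1}-s_{z_2},\qquad\rho(\theta)=\max(|t_1-t_2|,1/a_1,1/a_2).$$

**Lemma 4.** *If $\max(t_1,t_2)\le x'<x''\le x$, then*

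$$|B_\theta(x)|\le C\,\frac{x-x'}{x''-x'}\,e^{-2(x-x'')/\rho(\theta)}\max(|B_\theta(x')|,|B_\theta(x'')|).$$

*The symmetric bound holds to the left of the centres.*

*Proof.* Let $\ell_i=a_i(x-t_i)\ge0$. Since $e^{-2y}\le\tanh'y\le4e^{-2y}$ for $y\ge0$, the value $|B_\theta|$ is within constant factors of $e^{-2\min\ell_i}\min(1,|\ell_1-\ell_2|)$. The function $\min\ell_i$ increases at rate at least $1/\rho(\theta)$. The affine function $\ell_1-\ell_2$ is bounded by extrapolating from $x'$ and $x''$. □

## 3 Likelihood Ratio of the Bump Model

Let $\Pi$ be a Poisson process of rate one on $\mathbb R$, with independent $N(0,1)$ marks $\epsilon_x$. Define

$$v_\theta=B_\theta/\|B_\theta\|_{\ell^2(\Pi)},\qquad Z(\theta)=\sum_{x\in\Pi}\epsilon_xv_\theta(x).$$

The vectors $v_\theta$ form the basis of the tangent cone of the regression model (1), in the terminology of [9].

The map $v$ is almost surely smooth, because $B_\theta$ and its derivatives decay exponentially. A linear combination of units and their derivatives that vanishes on $\Pi$ vanishes identically, by (A) after clearing denominators. Lemma 1 then shows that $v$ is well defined and is an injective immersion. Its mean volume per unit length is the absolute constant

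$$V=\mathrm E\operatorname{vol}\{\theta\in\Theta:0\le t_1\le1\}.\tag{3}$$

**Theorem 1.** *We have $0<V<\infty$. For $l\ge\rho\ge1$, let $\xi=\sup\{Z(\theta)_+^2:0\le t_1\le l,\ \rho(\theta)\le\rho\}$.*

1. *The variables $\mathrm P(\xi>u^2\mid\Pi)/(l\Psi(u))$, for $u\ge3$ and $l\ge\rho\ge1$, are uniformly integrable.*
2. *If $u,\rho\to\infty$ and $l\le e^{u^2/4}$, then $\mathrm P(\xi>u^2)\sim lV\Psi(u)$.*

Since $\Theta$ is not compact, (D) must be supplemented by covering bounds with the exact exponent four.

**Lemma 5.** *Let $y(\theta,x)$ be either $s_\theta(x)$, with $p=2$, or $B_\theta(x)/|B_\theta(x_0)|$ for a fixed $x_0$, with $p=4$. Suppose that, on some parameter set, $y(\theta,x_j)$ stays in an interval of length $R_j$ for $j=1,2,\dots$. Then the vectors $(y(\theta,x_j))_j$ have covering number at most $C(1+\delta^{-1}\sum_jjR_j)^p$, with $C$ absolute.*

*Proof.* Cut the $j$th interval into pieces of length at most $\delta/(2j)$ by $\lfloor2jR_j/\delta\rfloor$ thresholds $\tau$. Parameters on the same side of all thresholds give vectors within distance $\delta$. The inequalities $s_\theta(x)\ge\tau$ and $B_\theta(x)\ge\tau|B_\theta(x_0)|$ define closed definable sets in all their variables, so (B) counts the atoms. □

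For $k=1,2,4,\dots$, let $\Theta_k=\{0\le t_1\le k,\ \rho(\theta)\le k\}$. Let $\Theta_1'=\Theta_1$, and let $\Theta_k'=\Theta_k\cap\{\rho(\theta)>k/2\}$ for $k\ge2$. Degeneracy of a bump is measured by

$$\psi(\theta)=\max\{a_1,\ a_2,\ 1/\max(|a_1-a_2|,|t_1-t_2|)\}.$$

**Lemma 6.** *There are functions $D_k,D_k'\ge2$ of $\Pi$ such that the following hold.*

1. *$\operatorname{cov}(v(\Theta_k),\delta)\le D_k\delta^{-4}$ for $\delta\le1$, and $\mathrm ED_k^2\le Ck^C$.*
2. *$\operatorname{cov}(v(\Theta_k'),\delta)\le D_k'\delta^{-4}$ for $\delta\le1$, and $\mathrm ED_k'\le C\sqrt k$.*
3. *Almost surely, $\lim_{m\to\infty}\limsup_{\delta\to0}\delta^4\operatorname{cov}(v(\Theta_k\cap\{\psi>m\}),\delta)=0$.*

*Proof of 1.* The centres lie in $[-k,2k]$. Let $x'$ be the first point of $\Pi$ after $2k$, and $x''$ the first after $x'+1$. Choose two points to the left of $-k$ in the same way, and let $\Xi$ be the largest modulus of the four. Given $\theta$, let the *pivot* $x_0$ maximize $|B_\theta|$ on $\Pi\cap[-\Xi,\Xi]$. By Lemma 4, for $x\in\Pi$,

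$$|v_\theta(x)|\le|B_\theta(x)/B_\theta(x_0)|\le F(x):=C(1+|x|)e^{-2(|x|-\Xi)_+/k}.\tag{4}$$

List $\Pi$ as $x_1,x_2,\dots$ by increasing modulus, and apply Lemma 5 for each pivot. The resulting vectors have norm at least one, so normalizing them is a Lipschitz map. As $\Xi-2k$ has an exponential tail, each moment of the number of pivots and of $\sum_jjF(x_j)$ is polynomially bounded in $k$.

*Proof of 2.* Consider the event that each $[j,j+1]$, $j\in\mathbb Z$, has at most $(k+|j|)^{1/20}$ points, and that each interval $I\subset[-3k,3k]$ with $|I|\ge\sqrt k$ has at least $|I|/2$ points. The probability of its complement decays faster than any power of $k$. On the complement, and for bounded $k$, use part 1 and the Cauchy–Schwarz inequality. On the event, with $\kappa=k^{1/20}$,

$$\sum_{x\in\Pi}e^{-|x-t|/w}\le C\kappa w\qquad(|t|\le3k,\ 1\le w\le2k).\tag{5}$$

We first cover the single units with $|t|\le2k$ and width $w=1/a\le k$, at a radius $\gamma\le\sqrt k$. For dyadic $w_0\in[1,k]$, take $O(k/w_0)$ blocks in which $w\in[w_0,2w_0]$ and $t$ ranges over an interval of length $w_0$. By eq.(5), the derivatives of a unit in $w$ and $t$ have norm $O(\sqrt{\kappa/w_0})$. Such a block needs $O(1+\kappa w_0/\gamma^2)$ balls.

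The units with $w\le1$ form $O(k)$ blocks in which $t$ ranges over a unit interval. List the points by their distance from that interval. Lemma 5 applies with $\sum jR_j\le C\kappa^2$, so such a block needs $O(1+\kappa^4/\gamma^2)$ balls.

Put $w_*=\gamma^2/\kappa$. If $w_*>1$, eq.(5) shows that raising a smaller width to $w_*$ moves the unit by $O(\gamma)$. In that case only the blocks with $w_0\ge w_*/2$ are needed. In either case, summing over blocks gives

$$O(\kappa^4k\gamma^{-2}\log k)\tag{6}$$

balls of radius $O(\gamma)$.

Now use the variable $y=x/k$ and the coordinates $\bar z_i=(1/(ka_i),t_i/k)\in(0,1]\times[-1,2]$. Suppose that $|\bar z_1-\bar z_2|\ge1/4$. Allow width zero, which gives a sign function. Distinct parameters still give distinct functions, and the dependence on parameters is locally uniformly continuous away from the centres. By compactness, $|B_\theta|\ge c$ on a $y$-interval of length $c$ in $[-3,3]$. Hence $\|B_\theta\|^2\ge ck$. Applying eq.(6) to both units with $\gamma=c\delta\sqrt k$ gives $O(\kappa^8\log^2k)\delta^{-4}=O(\sqrt k)\delta^{-4}$ balls.

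Suppose instead that $|\bar z_1-\bar z_2|<1/4$. Since $\rho(\theta)>k/2$, both rescaled widths exceed $1/4$. Write $\bar z_1=\bar z_2+\vartheta e$ with $|e|=1$. Then $B_\theta/\vartheta$ is the average, along this segment, of the derivative of a unit in the direction $e$. It extends to $\vartheta=0$ and is Lipschitz in $(\bar z_2,\vartheta,e)$ with constant $Ce^{-|y|}$. By Lemma 1 it is never the zero function, so compactness again gives $\|B_\theta/\vartheta\|^2\ge ck$. By eq.(5), $v_\theta$ is $C\sqrt\kappa$-Lipschitz in four bounded parameters, and $C\kappa^2\delta^{-4}$ balls suffice.

*Proof of 3.* Here constants may depend on $\Pi$ and $k$. Fix a pivot and $\omega<1/2$. Consider the atoms in $\Theta$ generated by the $O(1/\omega)$ thresholds of Lemma 5 at radius $\omega$. By (B), the range of $\psi$ on an atom is bounded or contains a half-line. For large $m$, every atom meeting $\{\psi>m\}$ therefore meets $\{\psi=m\}$.

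This level set lies in six hyperplanes. Apply (B) in $\mathbb R^3$, treating the offset of the hyperplane as one more variable. It follows that only $O(\omega^{-3})$ atoms meet $\{\psi>m\}$.

Within one atom, the parameters of $\Theta_k$ with the given pivot satisfy Lemma 5 with $R_j=\min(\omega/j,2F(x_j))$. Since $F(x_j)$ decays exponentially in $j$, we have $\sum jR_j=O(\omega\log(1/\omega))$. The upper limit in part 3 is thus $O(\omega\log^4(1/\omega))$ for large $m$. Let $\omega\to0$. □

*Proof of Theorem 1.* Cover the parameters by at most $3l/k$ translates of $\Theta_k'$ for each dyadic $k\le2\rho$. By (C),

$$\mathrm P(\xi>u^2\mid\Pi)\le Cl\Psi(u)\sum_kk^{-1}\bar D_k,\tag{7}$$

where $\bar D_k$ is an average of variables distributed as $D_k'$. Since $\sum_kk^{-1}\mathrm ED_k'<\infty$, part 1 follows. Also, sizes larger than a fixed dyadic $k$ contribute at most $Ck^{-1/2}l\Psi(u)$ to $\mathrm P(\xi>u^2)$.

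Fix $k$. Suppose a set of unit vectors has $\limsup\delta^4\operatorname{cov}<\alpha<1$. Applying (C) to the maximum of $\lceil1/\alpha\rceil$ independent copies of its Gaussian process shows that its exceedance probability is eventually at most $C\alpha\Psi(u)$. By Lemma 6 and dominated convergence, sizes at most $k$ with $\psi>m$ contribute at most $(\alpha_m+o(1))l\Psi(u)$, where $\alpha_m\to0$.

The remaining parameters are handled by the double sum method ([15]). Let

$$S_j=\{j\le t_1\le j+1,\ \rho(\theta)\le k,\ \psi\le m\},\qquad A_j=\{\sup_{S_j}Z>u\}.$$

Each $S_j$ is a finite union of compact polytopes in $\Theta$. Apply (D) to $S_0$, $S_j$ and $S_0\cup S_j$, with domination from Lemma 6(1) and (C). We obtain $\mathrm P(A_0)/\Psi(u)\to\mathrm E\operatorname{vol}(S_0)$, and $\mathrm P(A_0\cap A_j)=o(\Psi(u))$ for each fixed $j\ge1$.

Let $E_j$ be the event that $|\langle v_\theta,v_{\theta'}\rangle|>1/10$ for some $\theta\in S_0$ and $\theta'\in S_j$. This inner product is at most $\|v_\theta1_{x>j/2}\|+\|v_{\theta'}1_{x\le j/2}\|$, so eq.(4) shows that $\mathrm P(E_j)$ decays exponentially in $j$. Outside $E_j$, apply (C) with $p=8$ to the normalized sums $v_\theta+v_{\theta'}$. With constants depending on $k$,

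$$\mathrm P(A_0\cap A_j)\le C\Psi(u)\mathrm P(E_j)^{1/2}+Cu^7e^{-u^2/1.1}.$$

Since $l\le e^{u^2/4}$, the sum over $1\le j\le l$ is $o(\Psi(u))$. By the Bonferroni inequalities, the remaining parameters contribute $(\mathrm E\operatorname{vol}(S_0)+o(1))l\Psi(u)$.

Let $m\to\infty$ and then $k\to\infty$, so that $\mathrm E\operatorname{vol}(S_0)$ increases to $V$. This limit is finite by eq.(7), and positive because $v$ is an immersion. □

## 4 Limit Law of Overfitting in Multilayer Perceptrons

Let $X_1,\dots,X_n$ be i.i.d. with law $Q$, which has a positive Lipschitz density $q$ on $[0,1]$. Let $Y_i=\varphi_0(X_i)+\sigma\epsilon_i$, where the $\epsilon_i$ are independent $N(0,1)$ variables, independent of the inputs. The true function $\varphi_0$ has $K\ge0$ units as in Lemma 2. Twice the maximal log likelihood ratio is

$$T_n(H)=2\sup L_n=\sigma^{-2}\sup_{f\in\mathcal F_H}\sum_{i=1}^n\{(Y_i-\varphi_0(X_i))^2-(Y_i-f(X_i))^2\}.$$

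Let $\mathcal T$ be the span of $1$ and of $s_z,\partial_as_z,\partial_ts_z$ at the true units. It has dimension $3K+1$ by Lemma 1. For $y=(y_1,\dots,y_r)$, let $\mathcal T_y$ be the span of $\mathcal T$ and the steps $1_{(y_j,1]}$. Let $\mathbb W$ be Gaussian white noise on $L^2(Q)$. The squared length of its projection onto $\mathcal T_y$ is

$$R(y)=\max_{h\in\mathcal T_y}\{2\mathbb W(h)-\|h\|_Q^2\}.$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$, and let $U_1,U_2,\dots$ be i.i.d. with law $Q$. These two sequences and $\mathbb W$ are independent. With $V$ from eq.(3), put

$$\mu_n=2\log n+3\log\log n+\log\frac{V^2}{4\pi^5}.$$

**Theorem 2.** *For every $K\ge0$ and $r\ge0$,*

$$T_n(K+2r)-r\mu_n\longrightarrow\Lambda_r:=\sup_{i_1<\dots<i_r}\Big\{R(U_{i_1},\dots,U_{i_r})-2\sum_{j=1}^r\log\Gamma_{i_j}\Big\}\tag{8}$$

*in law, and $\Lambda_r$ is finite almost surely.*

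*Remark.* A redundant pair has six parameters. Five describe a bump and produce $\mu_n$, which does not depend on $\varphi_0$, $q$ or $\sigma$. The sixth is the height of a step at the same place, and it enters $R$. For $r=0$, eq.(8) is the usual $\chi^2_{3K+1}$ limit.

*Proof.* We may take $\sigma=1$. Put $H=K+2r$ and $\lambda=\log n$. The notation $\tilde O$ hides a fixed power of $\lambda$. Write

$$\|g\|_n^2=\sum g(X_i)^2,\qquad\langle\epsilon,g\rangle_n=\sum\epsilon_ig(X_i),\qquad G(g)=2\langle\epsilon,g\rangle_n-\|g\|_n^2.$$

Then $T_n=\sup_fG(f-\varphi_0)$. If $G(g)>u^2$ with $u\ge0$, the ratio $\langle\epsilon,g\rangle_n/\|g\|_n$ exceeds both $u$ and $\|g\|_n/2$. With $p_0=p_0(H+K)$ from (B), set

$$A=2p_0+1,\qquad\rho_n=\lambda^{A+1},\qquad d_n=\lambda^2\rho_n.$$

**Step 1: a coupling.** Divide $[0,1]$ into $M=\lfloor n^{3/4}\rfloor$ cells $I_k=(e_{k-1},e_k]$ of equal $Q$-mass, and let $l=n/M$. Let $\bar q$ be the cellwise average of $q$, so that $\|q-\bar q\|_1=O(1/M)$.

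Couple the inputs maximally with an i.i.d. sequence of density $\bar q$, and keep an independent Poisson($n$) number of terms of that sequence. The resulting Poisson process differs from the inputs in $O(\sqrt n)$ points on average. Call a cell *good* if the two configurations agree there, and *bad* otherwise. Map each cell affinely onto $[0,l]$, and extend its Poisson points independently to a Poisson process $\Pi_k$ of rate one on $\mathbb R$.

Let $N_k$ be the number of inputs in $I_k$, and let $\zeta_k=N_k^{-1/2}\sum_{X_i\in I_k}\epsilon_i$. If $N_k=0$, let $\zeta_k$ be a new standard normal variable. With further independent standard normal variables $\zeta_k'$, put

$$\epsilon_i'=\epsilon_i+(\zeta_k'-\zeta_k)/\sqrt{N_k}\qquad(X_i\in I_k).$$

Given all the points, $(\epsilon_i')$ and $(\zeta_k)$ are independent standard Gaussian vectors. Mark the points of $\Pi_k$ that come from a good cell by $\epsilon_i'$, and all other points by new standard normal variables. The marked processes are then i.i.d. and independent of $(\zeta_k)$. Using independent randomness, extend $\mathbb W(1_{I_k})=\zeta_k/\sqrt M$ to a white noise $\mathbb W$.

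Let $\xi_k$ be the supremum of $Z(\theta)_+^2$ for $\Pi_k$, over $d_n\le t_1\le l-d_n$ and $\rho(\theta)\le\rho_n$. The $\xi_k$ are i.i.d. and independent of $\mathbb W$.

Standard tail bounds give the following with probability tending to one.

- **(E1)** Every interval $I\subset[0,1]$ has at most $C(n|I|+\lambda)$ inputs, and at least $cn|I|$ if $|I|\ge\lambda^2/n$. The empirical distribution function has error $\tilde O(n^{-1/2})$, and all $N_k=l+\tilde O(\sqrt l)$.
- **(E2)** At most $n^{0.55}$ cells are bad. All of $\epsilon_i,\zeta_k,\zeta_k'$ and $\mathbb W(1_{[0,y]})$ have modulus at most $\lambda$.
- **(E3)** No $\Pi_k$ has a gap longer than $\lambda^2$ in $[0,l]$. For each integer $j$, its number of points in $[j,j+1]$ and the moduli of their marks are at most $\lambda+\operatorname{dist}(j,[0,l])$.
- **(E4)** $\sup_y|n^{-1/2}\sum_{X_i\le y}\epsilon_i-\mathbb W(1_{[0,y]})|=\tilde O(n^{-1/8})$.

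For (E4), the difference at $y=e_k$ is $M^{-1/2}\sum_{j\le k}(\sqrt{N_j/l}-1)\zeta_j$. It is conditionally Gaussian with variance $\tilde O(1/l)$. Inside a cell, both processes oscillate by $\tilde O(M^{-1/2})$. We assume (E1)–(E4) in Steps 2 and 3.

**Step 2: the form of a nearly optimal network.** Let $a_*\ge1$ exceed all true slopes, and let $g=f-\varphi_0$. Designate $m$ units of $f$ as *free*, in such a way that the others have slopes at most $a_*$. Sort the free centres. Those of even rank, projected onto $[0,1]$, are the *anchors*. A subinterval of $[0,1]$ containing two free centres contains an anchor.

Call an anchor *active* if it lies in an interval of radius at most $\lambda^A/n$ in which two units are steep. Give each inactive anchor the weight $w=\lambda^A$. Give the weight $w=1$ to the active anchors and to $0$ and $1$. We claim that

$$g(X_i)^2\le C\lambda^2\|g\|_n^2\sum_{x^*}\frac1{n|X_i-x^*|+w(x^*)},\tag{9}$$

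where $x^*$ runs over $0$, $1$ and the anchors.

To see this, let $\varrho$ be the least of the distances $|X_i-x^*|$, after replacing the distance to each inactive anchor by its maximum with $\lambda^A/n$. Consider the interval of radius $\varrho/(2a_*)$ about $X_i$. If two units were steep in it, both would be free, and it would contain an anchor. By the definition of $\varrho$, that anchor would be inactive and $\varrho\le\lambda^A/n$, which contradicts inactivity. If $n\varrho\ge C\lambda^2$, Lemma 3 and (E1) therefore give $g(X_i)^2\le C\|g\|_n^2/(n\varrho)$. Otherwise use $g(X_i)^2\le\|g\|_n^2$. This proves eq.(9).

Rounding each anchor to a grid of mesh $w/n$ changes only the constant in eq.(9). Thus $g/\|g\|_n$ lies under one of finitely many envelopes, each of squared norm $O(\lambda^3)$ by (E1). Condition on all the points. By (B) and (C), for one envelope and $u^2\asymp\lambda$,

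$$\mathrm P\big(\sup\langle\epsilon,g\rangle_n/\|g\|_n>u\big)\le C\lambda^{A-1}e^{-u^2/2}.\tag{10}$$

First take all $H$ units free. There are $O(n^{H/2})$ envelopes, and we use eq.(10) with $u^2=(H+1)\lambda$. With probability tending to one,

$$G(g)>0\ \Longrightarrow\ \|g\|_n^2\le C\lambda.\tag{11}$$

By Lemma 3 and (E1), such a $g$ is $O(\sqrt{\lambda/n})$ on an interval of fixed length away from the anchors and the endpoints. By Lemma 2 and a subsequence argument, $f$ then has a unit within $o(1)$ of each $z_k^0$, uniformly in $f$. We now take only its other $2r$ units as free, which leaves $r$ anchors.

Let $\mathcal B$ consist of the bad cells and the points within rescaled distance $2d_n$ of an end of their cell. It meets $O(n^{0.8})$ grid intervals of length $1/n$. Consequently, $O(n^r\lambda^{-A})$ envelopes cover all $g$ with one of the following properties:

- some anchor is inactive;
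- some anchor lies in $\mathcal B$;
- two of the points $x^*$ are within $\lambda^{-A}$ of each other.

For $r\ge1$, use eq.(10) with $u^2=2r\lambda$. With probability tending to one, none of these $g$ has $G(g)>2r\lambda$.

So if $G(g)>2r\lambda$, the anchors are active, separated, and outside $\mathcal B$. The $r$ intervals witnessing their activity are disjoint, and each has two steep free units. These exhaust the free units. Hence $f$ consists of $K$ units near the true ones and $r$ pairs. Each pair is centred in a good cell $k_j$ and, in either order of its units, satisfies the restrictions defining $\xi_{k_j}$.

**Step 3: separation of the bumps.** Call $\mathbf k=(k_1,\dots,k_r)$ *admissible* if these cells are good and the points $0,e_{k_1},\dots,e_{k_r},1$ are at least $\lambda^{-A}/2$ apart. The cells found in Step 2 are admissible. Put

$$y=(e_{k_1},\dots,e_{k_r}),\qquad S(\mathbf k)=\sum_j\xi_{k_j}+R(y),$$

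and let $S^*$ be the maximum of $S(\mathbf k)$ over admissible tuples. We show that

$$S^*-o(1)\le T_n\le\max(2r\lambda,\ S^*+o(1)).\tag{12}$$

Let $\theta$ be in the range defining $\xi_k$, for a good cell $k$. By Lemma 4 and (E3), in the rescaled variable,

$$|v_\theta(x)|\le C\rho_ne^{-|x-t_1|/\rho_n}\qquad\text{for all real }x\text{ with }|x-t_1|\ge2\rho_n.$$

So the part of $v_\theta$ beyond distance $d_n$ is smaller than any power of $n$, and only $\tilde O(1)$ points are nearer. Also $|\epsilon_i-\epsilon_i'|=\tilde O(n^{-1/8})$. For $\beta=bB_\theta$ with $b\ge0$, read in the original variable, it follows that

$$\sum_i|\beta(X_i)|=\tilde O(\|\beta\|_n),\qquad\langle\epsilon,\beta\rangle_n=\|\beta\|_n\{Z(\theta)+\tilde O(n^{-1/8})\},\qquad\xi_k=\tilde O(1).\tag{13}$$

Let $\tau$ be a combination of the $3K$ nonconstant generators of $\mathcal T$, with coefficient vector $\Delta$. For every step function $\chi$ with at most $r$ jumps,

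$$|\Delta|\le C\|\tau+\chi\|_Q.\tag{14}$$

Indeed, $\chi$ is constant on one of the $r+1$ equal open subintervals of $[0,1]$, and the generators of $\mathcal T$ are linearly independent on each of them.

For admissible $\mathbf k$, eq.(14) and the separation of the jumps show that each $h\in\mathcal T_y$ has supremum norm and total variation $\tilde O(\|h\|_Q)$. Integration by parts and (E1), (E2), (E4) now give

$$\|h\|_n^2=n\|h\|_Q^2(1+\tilde O(n^{-1/2})),\quad\frac{\langle\epsilon,h\rangle_n}{\sqrt n}=\mathbb W(h)+\tilde O(n^{-1/8})\|h\|_Q,\quad R(y)=\tilde O(1).\tag{15}$$

Take $f$ with $G(g)>2r\lambda$. Order the units of its $j$th pair so that $b\ge b'$, and write

$$bs_z+b's_{z'}=\beta_j+\gamma_j\frac{s_z+s_{z'}}2,\qquad\beta_j=\frac{b-b'}2(s_z-s_{z'}),\quad\gamma_j=b+b'.$$

Let $g_0=g-\sum\beta_j$. Linearize the other $K$ units in the coordinates $\Delta=(b_k-b_k^0,\ b_k(z_k-z_k^0))_{k\le K}$. The remainder has $C^1$ norm $O(\sum|b_k||z_k-z_k^0|^2)$. This is always $o(|\Delta|)$, and it is $O(|\Delta|^2)$ once $\Delta$ is small.

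Obtain $h\in\mathcal T_y$ from $g_0$ by dropping this remainder and replacing each $(s_z+s_{z'})/2$ by $2\cdot1_{(e_{k_j},1]}-1$. That replacement has bounded error at the $O(l)$ inputs of the cell, and error smaller than any power of $n$ elsewhere. By eq.(14), $|\Delta|\le C\|h\|_Q$ and $\gamma_j=\tilde O(\|h\|_Q)$. Therefore

$$\|g_0\|_n=(1+o(1))\sqrt n\,\|h\|_Q,\qquad\sup_{[0,1]}|g_0|=\tilde O(\|h\|_Q).$$

By eq.(13) and the decay of the bumps, the cosines between $\beta_1,\dots,\beta_r,g_0$ are $\tilde O(n^{-1/2})$. Then eq.(11) yields

$$\|\beta_j\|_n=\tilde O(1),\qquad\|h\|_Q=\tilde O(n^{-1/2}).\tag{16}$$

Whenever eq.(16) holds, the Taylor remainder has $C^1$ norm $\tilde O(1/n)$. By partial summation it changes $G$ by $\tilde O(n^{-1/2})$. The replacement of the steps changes $G$ by $\tilde O(ln^{-1/2})$. Hence

$$G(g)=\sum_jG(\beta_j)+G(h)+\tilde O(n^{-1/4}).\tag{17}$$

By eqs.(13) and (15), this is at most $S(\mathbf k)+o(1)$.

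Conversely, let $\mathbf k$ be admissible. Choose bumps attaining each $\xi_{k_j}$ within $1/n$, scaled so that $\|\beta_j\|_n^2=\xi_{k_j}$. Choose $h\in\mathcal T_y$ such that $\sqrt n\,h$ attains $R(y)$. Then eq.(16) holds. Since all $b_k^0\ne0$, these bumps and the coefficients of $h$ define a network in $\mathcal F_H$. By eq.(17) it has $G(g)=S(\mathbf k)+o(1)$. This proves eq.(12).

**Step 4: passage to the limit.** Order the variables as $\xi_{k(1)}\ge\xi_{k(2)}\ge\cdots$, breaking ties at random. The permutation $k(\cdot)$ is uniform, and it is independent of the ordered values and of $\mathbb W$. The choice of $\mu_n$ gives $nV\Psi(\sqrt{\mu_n})\to1$. By Theorem 1(2), $M\,\mathrm P(\xi_1>\mu_n+x)\to e^{-x/2}$. For fixed $m$, it follows that

$$(\xi_{k(i)}-\mu_n,\ e_{k(i)})_{i\le m}\longrightarrow(-2\log\Gamma_i,\ U_i)_{i\le m}\quad\text{in law}.$$

The expected fraction of bad cells tends to zero. By the uniform integrability in Theorem 1(1), so does the expected number of bad cells with $\xi_k>\mu_n+x$. Thus, with probability tending to one, all tuples from the top $m$ ranks are admissible. The function $R$ is continuous at tuples of distinct interior points. So the maximum of $S-r\mu_n$ over the top $m$ ranks converges, jointly with $\mathbb W$, to the right side of eq.(8) restricted to $i_r\le m$.

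It remains to exclude large ranks. We prove that, uniformly over admissible tuples with ranks $i_1<\dots<i_r$,

$$S(\mathbf k)-r\mu_n\le-\log i_r+O_p(1).\tag{18}$$

Put $\eta=1/(6r+3)$. By Theorem 1(1) and Markov's inequality, $\xi_{k(i)}>\mu_n-(2-\eta)\log i$ has probability at most $Ci^{-\eta/2}$. Sum over dyadic $i$, and use $\xi_{k(1)}=\mu_n+O_p(1)$. Uniformly in $i\le M$,

$$\xi_{k(i)}\le\mu_n-(2-\eta)\log i+O_p(1).\tag{19}$$

Let $\omega$ be the Brownian motion given by $\omega(Q[0,y])=\mathbb W(1_{[0,y]})$. Put $p_i=k(i)/M$ and

$$\Omega(p)=\sup_{p'\in[0,1],\,p'\ne p}\Big\{\frac{(\omega(p')-\omega(p))^2}{|p'-p|}-\eta\log\frac1{|p'-p|}\Big\}.$$

Applying (C) on each dyadic range of $|p'-p|$ and summing gives $\mathrm P(\Omega(p)>x)\le Ce^{-x/(2+\eta)}$ for each $p$. The $p_i$ are independent of $\omega$, so a union bound gives $\Omega(p_i)\le(2+2\eta)\log i+O_p(1)$, uniformly in $i$. Another union bound shows that the nonzero distances among $0,1,p_1,\dots,p_i$ are at least $i^{-3}/O_p(1)$, again uniformly.

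The part of $R(y)$ due to step functions is the sum of the squared standardized increments of $\omega$ over $r+1$ consecutive intervals. Bound the two outer terms by means of $\Omega(0)$ and $\Omega(1)$. For each inner interval, use $\Omega$ at the endpoint farther from $p_{i_r}$. These endpoints are distinct and differ from $p_{i_r}$. This part of $R(y)$ is therefore at most

$$(2+2\eta)\sum_{j<r}\log i_j+3(r+1)\eta\log i_r+O_p(1).\tag{20}$$

The orthogonal complement of the step functions in $\mathcal T_y$ consists of the functions $\tau-\bar\tau$, where $\bar\tau$ is the piecewise mean of $\tau$. By eq.(14), their supremum norms and variations are at most $C\|\tau-\bar\tau\|_Q$. They contribute at most $C\sup\omega^2=O_p(1)$.

Adding eqs.(19) and (20) gives the bound $((6r+3)\eta-2)\log i_r+O_p(1)$, which is eq.(18). Since the top $r$ ranks already give $r\mu_n+O_p(1)$, we may let $m\to\infty$. Hence $S^*-r\mu_n$ is tight and converges in law to $\Lambda_r$.

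Finally, $S^*-2r\lambda\to\infty$ in probability if $r\ge1$, and $S^*\ge0$ if $r=0$. So eq.(12) gives $T_n=S^*+o_p(1)$. □

## 5 Testing the Number of Hidden Units

Let $\mathrm{RSS}_H$ be the infimum of the residual sum of squares over $\mathcal F_H$. When $\varphi_0$ and $\sigma$ are unknown, the likelihood ratio statistic for $K$ against $K+2r$ units is

$$\mathcal D_n=n\log(\mathrm{RSS}_K/\mathrm{RSS}_{K+2r}).$$

Let $\phi_y$ be the normalized component of $1_{(y,1]}$ orthogonal to $\mathcal T$ in $L^2(Q)$.

**Theorem 3.** *Let $r\ge1$, and let the regression function be $\varphi_0+\sigma h/\sqrt n$, where $h$ has bounded variation.*

1. *The variable $\mathcal D_n-r\mu_n$ converges in law to $\Lambda_r-\Lambda_0$, computed with $\mathbb W_h=\mathbb W+\langle h,\cdot\rangle_Q$ in place of $\mathbb W$.*
2. *For $r=1$, this limit is distributed as*
$$2\mathcal G+2\log\int_0^1\exp\{\tfrac12\mathbb W_h(\phi_y)^2\}\,Q(dy),\tag{21}$$
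*where $\mathcal G$ is independent of $\mathbb W$ and $\mathrm P(\mathcal G\le x)=\exp(-e^{-x})$.*
3. *Let $h\notin\mathcal T$ as an element of $L^2(Q)$, and replace $h$ by $\gamma h$. For each $x$, the limiting probability of $\mathcal D_n>r\mu_n+x$ tends to one as $\gamma\to\infty$.*

*Proof.* Under $\varphi_0$ we have $\mathrm{RSS}_H/\sigma^2=n+O_p(\sqrt n)$ and $T_n(H)=O_p(\log n)$. Hence $\mathcal D_n=T_n(K+2r)-T_n(K)+o_p(1)$. The proof of Theorem 2 applies to both terms with the same $\mathbb W$. By (E4), the log likelihood ratio of the alternative is $\mathbb W(h)-\|h\|_Q^2/2+o_p(1)$. Le Cam's third lemma and the Cameron–Martin formula give part 1.

For $r=1$ we have $R(y)=\Lambda_0+\mathbb W_h(\phi_y)^2$. Given $\mathbb W$, the number of $i$ with $\mathbb W_h(\phi_{U_i})^2-2\log\Gamma_i>x$ is Poisson. Its mean is $e^{-x/2}$ times the integral in eq.(21). This gives part 2.

The steps span a dense subspace of $L^2(Q)$. So if $h\notin\mathcal T$, the continuous function $y\mapsto\langle h,\phi_y\rangle_Q$ is nonzero on an open set. That set almost surely contains some $U_i$. For any fixed tuple containing $U_i$, we have $R-\Lambda_0\ge\mathbb W_{\gamma h}(\phi_{U_i})^2\to\infty$. This gives part 3. □

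For $K=0$ and $h=0$, the integral in eq.(21) equals $\int_0^1\exp\{\mathbb B(p)^2/(2p(1-p))\}\,dp$, with a Brownian bridge $\mathbb B$. The null limit is then free of all unknown quantities.

The second term of eq.(21) has the form of the exponential average statistic of Andrews and Ploberger ([1]). Here it arises from plain maximization, because the largest bumps select a random sample of positions for the step. Part 3 contrasts with normal mixtures having an unbounded mean, where the likelihood ratio test has only trivial power against contiguous alternatives ([2]).

## 6 Discussion

Theorem 2 sharpens the order $\log n$ of [9] to a limit distribution. The coefficient $3$ of $\log\log n$ reflects the five dimensions of the cone of bumps. For rectangular signals the corresponding centring is $2\log n+\log\log n$ ([17]), so replacing tanh units by step functions would give the wrong second term.

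The result is limited to scalar input, Gaussian noise and an even number of redundant units. For $H=K+2r+1$, it gives only the lower bound $T_n(H)\ge r\mu_n+O_p(1)$, and we have not determined the limit law in that case. We have not evaluated the constant $V$ numerically, nor obtained a rate of convergence. Both would be needed to calibrate the test at moderate sample sizes.

## References

[1] D. W. K. Andrews and W. Ploberger. Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica*, 62:1383–1414, 1994.

[2] J.-M. Azaïs, E. Gassiat, and C. Mercadier. Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli*, 12:775–799, 2006.

[3] S. Basu. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 100:405–428, 2010.

[4] I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.

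[5] P. Borwein and T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.*, 476:127–141, 1996.

[6] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 316:39–60, 2000.

[7] H. P. Chan and T. L. Lai. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Ann. Probab.*, 34:80–121, 2006.

[8] D. Dacunha-Castelle and E. Gassiat. Testing in locally conic models and application to mixture models. *ESAIM Probability and Statistics*, 1:285–317, 1997.

[9] K. Fukumizu. Asymptotic theory of locally conic models and its applications to neural networks. Workshop paper, 2001.

[10] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.*, 31:833–851, 2003.

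[11] K. Hagiwara and K. Fukumizu. Relation between weight size and degree of over-fitting in neural network regression. *Neural Networks*, 21:48–58, 2008.

[12] K. Hagiwara, K. Kuno, and S. Usui. On the problem in model selection of neural network regression in overrealizable scenario. In *Proc. Intern. Joint Conf. on Neural Networks*, volume VI, pages 461–466, 2000.

[13] X. Liu and Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference*, 123:61–81, 2004.

[14] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, 10:485–497, 1980.

[15] V. I. Piterbarg. *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society, 1996.

[16] J. Rynkiewicz. Asymptotic law of likelihood ratio for multilayer perceptron models. arXiv:1011.6039, 2010.

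[17] D. Siegmund and E. S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.*, 23:255–271, 1995.

[18] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 22:28–76, 1994.

[19] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.
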